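# The one-step cavity solution of diluted $p$-spin models is exact just above the XORSAT threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the diluted $p$-spin model with $\pm1$ couplings, whose ground states are the optimal assignments of random $p$-XORSAT. For every $p\ge3$ we prove that, on an interval of densities above the satisfiability threshold $\gamma_c$, the cavity method with at most one step of replica symmetry breaking gives the exact free energy. This holds at every temperature, including zero. The length of the interval depends on $p$ and is not computed. As $\gamma\downarrow\gamma_c$, the ground state energy is asymptotic to an explicit multiple of $(\gamma-\gamma_c)/|\log(\gamma-\gamma_c)|$.

## I. Introduction

Spin glasses on sparse random hypergraphs are also random optimization problems. The cavity method predicts their phase diagrams, and the $p$-spin model is a natural place to test it, because its zero-energy configurations solve a linear system modulo 2.

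Mézard, Ricci-Tersenghi and Zecchina [1] analysed this model at zero temperature with one step of replica symmetry breaking (1RSB). They obtained the clustering threshold, the satisfiability threshold $\gamma_c$, the number of clusters, and the ground state energy above $\gamma_c$. They derived the first three a second time by leaf removal; see also [2]. Complete proofs of the threshold [3] and of clustering [4] are now available. These arguments concern exact solutions, and they do not give the energy above $\gamma_c$.

In that phase there are bounds from interpolation [5] and from second moments [6]. For even $p$, the free energy was recently identified with the Mézard–Parisi variational formula over arbitrarily many steps of symmetry breaking [7,8]. That identity does not cover $p=3$, and it does not say how many steps are needed.

For other constraint problems, one-step predictions for thresholds and for numbers of solutions are known at large clause length [9]. Achlioptas and Vorobyev [10] proved that one step locates the $k$-SAT threshold for every $k\ge3$, but they do not establish the one-step energy above it. Bartha, Sun and Zhang [11] pose the corresponding question for MAX-NAE-SAT.

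Here we prove the 1RSB formula of [1] on an interval above $\gamma_c$, for every $p\ge3$, together with its extension to all temperatures. The order parameter is the fixed point of an explicit contraction.

The proof weights each cluster by a power of its partition function, following Monasson [12], and plants a cluster with this weight. We show that planting costs only $o(N)$ relative entropy while the complexity is positive. Transfer from a planted model goes back to [13], and an entropy comparison of this kind is also central to [10]. We further use the Aizenman–Sims–Starr scheme [14], pinning [15], van den Berg's exchange argument [16], and an inequality of Samorodnitsky [17]. The main work is to control clusters of positive energy, and to prove contraction for surveys that need not be symmetric, uniformly in the temperature.

## II. Definition of the model

Fix $p\ge3$. The hypergraph $G$ has $N$ sites and $M$ checks, where $M$ is Poisson with mean $\gamma N$. Each check $a$ is a $p$-tuple of independent uniform sites and carries an independent uniform sign $J_a$. For $\sigma\in\{\pm1\}^N$, let $\sigma_a$ be the product of the spins in $a$, and put
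$$
H(\sigma)=\sum_a(1-J_a\sigma_a),\qquad f_N(\beta)=-\frac1{\beta N}\log\sum_\sigma e^{-\beta H(\sigma)},\qquad f_N(\infty)=\frac{\min H}N .
$$
Thus $H/2$ counts violated equations.

One check changes $Nf_N$ by at most 2. Hence $f_N$ concentrates, and it suffices to compute its mean. The ensemble of [1], with $\lfloor\gamma N\rfloor$ checks on distinct sites, can be coupled to ours up to $o(N)$ checks and has the same limits.

Write $\tau=\tanh\beta$ and $\theta=e^{-2\beta}$. The paramagnetic free energy is
$$
f_{\rm para}(\beta)=-\frac1\beta\Big[\log2+\gamma\log\frac{1+\theta}2\Big].
$$

Let $\alpha$ be the largest solution of $\alpha=1-\exp(-p\gamma\alpha^{p-1})$, and let $\lambda=p\gamma\alpha^{p-1}$. Define
$$
\kappa=\frac{(p-1)\lambda e^{-\lambda}}{\alpha},\qquad
\psi=\Big(\frac{\lambda\alpha}p-\alpha+\lambda e^{-\lambda}\Big)\log2,\qquad
\omega=\frac{\lambda\alpha}p-\frac{\lambda^2e^{-\lambda}}2 .
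$$
The threshold $\gamma_c<1$ is the zero of $\psi$ on the branch $\alpha>0$, and $d\psi/d\gamma=\alpha^p\log2$. At $\gamma_c$, a Poisson($\lambda$) variable conditioned to be at least 2 has mean $p$, so $\lambda>2.14$.

We work in a fixed small neighbourhood of $\gamma_c$. There $\alpha>0.88$ and $\lambda e^{-\lambda}<0.26$. The number $\kappa$ is the slope of the fixed-point map at $\alpha$, and it is bounded below 1. This also gives $\omega>0$.

Constants $C$ depend only on $p$, and constants $C_\beta$ may also depend on $\beta$. "Whp" means with probability tending to one as $N\to\infty$.

## III. Phase diagram from the one-step cavity method

Let $m\in(0,1]$ be the Parisi parameter, and put $y=m\beta$ and $t=\theta^m=e^{-2y}$. A *survey* is a probability law for a magnetization $x\in[-1,1]$. It is *symmetric* if it is invariant under $x\mapsto-x$.

Consider a site with $d$ checks, each receiving $p-1$ magnetizations $x_{aj}$. With $u\oplus v=(u+v)/(1+uv)$, set
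$$
u_a=\tau J_a\prod_{j=1}^{p-1}x_{aj},\qquad x=u_1\oplus\dots\oplus u_d,\qquad w=\Big[\frac12\sum_{s=\pm1}\prod_{a=1}^d(1+su_a)\Big]^m .
$$
Input surveys $P_{aj}$ determine a measure $\Lambda$ and an output survey $\hat\Lambda$:
$$
\Lambda(g)=\int w\,g(x)\prod_{a,j}P_{aj}(dx_{aj}),\qquad \hat\Lambda=\Lambda/\Lambda(1).\tag{1}
$$
If $d\le1$, then $w=1$. In general $w\le2^d$, and $w\ge1$ when the $u_a$ have a common sign. So the average of $w$ over the signs $J_a$ is at least $2^{-d}$. For symmetric inputs, $\Lambda$ is symmetric and does not depend on these signs.

Start from $P_\circ=\frac12(\delta_1+\delta_{-1})$ and iterate (1), with independent inputs and with $d$ Poisson($\lambda$) conditioned on $d\ge1$. Let $P^*$ be the limiting random survey. Using independent copies of $P^*$ as inputs, and now an unconditioned Poisson($\lambda$) number $d$, define
$$
\phi(m)=m\log2+\mathbb E\log\Lambda(1)-(p-1)\gamma\alpha^p\,\mathbb E\log B,\qquad B=\int(1+\tau x_1\cdots x_p)^m\prod_{j=1}^pP^*_j(dx_j),\tag{2}
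$$
$$
\Phi_\beta(y)=-\frac{\phi(m)}y-\frac\gamma\beta\log\frac{1+\theta}2 .
$$

At zero temperature, write $x=\tanh\beta h$ and let $\beta\to\infty$ at fixed $y$. The fields $h$ are then integers, apart from the initial values $\pm\infty$. A check sends the bias $\operatorname{sign}(J_a\prod_jh_{aj})\in\{0,\pm1\}$, and the new field is the sum of the biases. If $n_\pm$ biases equal $\pm1$, then $w=t^{\min(n_+,n_-)}$. The integrand of $B$ is $t$ when $\prod_jh_j<0$, and 1 otherwise. These are the equations of [1] for the nontrivial surveys.

**Theorem.** *For every $p\ge3$ there are $y_0<\infty$ and $\delta>0$ such that the following hold for $\gamma_c<\gamma\le\gamma_c+\delta$.*

*(a) The iteration converges for every finite $y$ with $y_0\le y\le\beta\le\infty$, and $f_N(\beta)$ converges in probability to*
$$
f(\beta)=\begin{cases}\displaystyle\sup_{y_0\le y\le\beta}\Phi_\beta(y),& y_0\le\beta\le\infty,\\[2mm] f_{\rm para}(\beta),&0<\beta\le y_0 .\end{cases}
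$$

*(b) As $\gamma\downarrow\gamma_c$, the ground state energy $E_0=f(\infty)$ satisfies*
$$
\psi=\frac{E_0}2\Big(1+\log\frac{2\omega}{E_0}\Big)+O(E_0^2),\qquad\text{hence}\qquad E_0\sim\frac{2\alpha^p\log2\;(\gamma-\gamma_c)}{|\log(\gamma-\gamma_c)|}.
$$

*(c) The static transition point $\beta_s=\sup\{\beta: f=f_{\rm para}\text{ on }(0,\beta]\}$ satisfies $\beta_s\sim\frac12|\log(\gamma-\gamma_c)|$ as $\gamma\downarrow\gamma_c$.*

For $p=3$, the constant $2\alpha^p\log 2$ at $\gamma_c$ is about $0.956$. The rest of this section analyses the cavity equations. Section IV connects them to the model.

### A. Solution of the self-consistency equation

With the convention $\operatorname{sgn}0=1$, put
$$
b(x)=\Big(\frac{1-|x|}{1+|x|}\Big)^{m/2}=e^{-y|h|},\qquad \ell(x)=(1-b(x))\operatorname{sgn}x .
$$
Give $[-1,1]$ the metric $|\ell(x)-\ell(x')|$. Let $D$ be the associated Wasserstein distance between surveys, and write $\|P\|=D(P,P_\circ)$. We have $P(b)\le\|P\|$, with equality for symmetric $P$.

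The following lemma is proved in the Appendix. Its constants do not depend on $\beta$ or $m$.

**Lemma 1.** *(i) For symmetric inputs, put $s_a=\sqrt t+\sum_j\|P_{aj}\|$. Then $\|\hat\Lambda\|\le s_1$ if $d=1$, and $\|\hat\Lambda\|\le C^ds_1s_2$ if $d\ge2$.*

*(ii) Let $\Lambda$ and $\Lambda'$ come from inputs $P_e$ and $P'_e$, indexed by $e=(a,j)$. If the $P'_e$ are symmetric, then*
$$
\Lambda(1)\,D(\hat\Lambda,\hat\Lambda')\le\sum_e\big(\mathbf 1_{d=1}+C^d\varrho_e\big)D(P_e,P_e'),\qquad \varrho_e=\sqrt t+\sum_{e'\ne e}\big(\|P_{e'}\|+\|P'_{e'}\|\big).
$$

Suppose that the pairs $(P_e,P'_e)$ are i.i.d., and that $\mathbb E\|P_e\|$, $\mathbb E\|P_e'\|$ and $\sqrt t$ are at most $r$. Since $(p-1)\Pr(d=1\mid d\ge1)=\kappa$, part (ii) gives
$$
\mathbb E\Big[2^{d\mathbf 1_{d\ge2}}\Lambda(1)D(\hat\Lambda,\hat\Lambda')\,\Big|\,d\ge1\Big]\le\kappa_1\,\mathbb E D(P_e,P'_e),\qquad \kappa_1=\kappa+Cr.\tag{3}
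$$
Fix $r>0$ so that $\kappa_1$ is bounded below 1. For symmetric inputs the factor multiplying $D$ on the left is at least 1, so (3) is a contraction estimate.

By part (i), one iteration takes mean norm $s$ to at most $\kappa s+C\sqrt t+Cs^2$. For large $y_0$, all iterates from $P_\circ$ therefore have mean norm at most $C\sqrt t\le r/2$. Construct the iterates on one infinite tree, placing $P_\circ$ at increasing depths. By (3), they converge geometrically in mean. The limit $P^*$ is a measurable function of the tree that satisfies (1). It is the only symmetric such function with mean norm at most $r$.

The integrands defining $\Lambda(1)$ and $B$ are Lipschitz in each input, with constants $C^d$ and $C$ (see the Appendix). Also $\Lambda(1)\ge2^{-d}$ and $B\ge1/2$. So (2), evaluated along the iterates, converges uniformly in the parameters.

On a fixed tree, each iterate has finitely many atoms, whose fields and weights are continuous in $(1/\beta,y)$ up to $1/\beta=0$. Hence the estimates extend to $\beta=\infty$, and
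$$
\Phi_\beta(y)\text{ is jointly continuous in }(\gamma,1/\beta,y),\qquad |\Phi_\beta(y)|\le C/y.\tag{4}
$$

We also need that, for finite $\beta$, **$\phi$ is differentiable on $(y_0/\beta,1)$.** Let $m'$ be near $m$. Start from the fixed point for $m$, and perform $n$ iterations with parameter $m'$. Let $\phi^{(n)}(m')$ be the functional (2) with parameter $m'$ and the resulting surveys.

Only $w$ depends on the parameter, and $|\partial_m\log w|\le C_\beta d$. The first iteration thus moves the survey by $O(|m'-m|)$ in mean. Contraction gives
$$
\phi(m')=\phi^{(n)}(m')+O(\kappa_1^n|m'-m|),
$$
uniformly in $n$. The function $\phi^{(n)}$ is differentiable by dominated convergence. Indeed, on each finite tree its integrand is smooth, with derivative bounded by a sum over paths from the root of products of factors $C_\beta^d$. The upper and lower derivatives of $\phi$ at $m$ therefore differ by $O(\kappa_1^n)$ for every $n$, so they agree.

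### B. Expansion at large $y$

Let $\beta=\infty$, and let $q$ be the mass that a survey gives to $h=0$. Check $a$ sends the bias 0 with probability $\bar q_a=1-\prod_j(1-q_{aj})$. If $d=1$, the output has $q=\bar q_1$. If $d\ge2$, a zero field requires either opposite biases or only zero biases, so $q\le C^d(t+\bar q_1\bar q_2)$.

One iteration thus takes the moments $\mathbb Eq$ and $\mathbb Eq^2$ to at most
$$
\kappa\,\mathbb Eq+C\big(t+(\mathbb Eq)^2\big)\qquad\text{and}\qquad \kappa\,\mathbb Eq^2+C\big(t^2+(\mathbb Eq)^2\big).
$$
Starting from $q=0$, induction gives $\mathbb Eq=O(t)$ and $\mathbb Eq^2=O(t^2)$.

Put $c_2=1$ and $c_d=d$ for $d\ge3$. For $d\ge2$, counting sign patterns gives
$$
\log\Lambda(1)=(1-d)\log2+\sum_{a,j}q_{aj}+c_dt+\cdots,\qquad \log B=-\log2+\sum_jq_j+t+\cdots,
$$
where the omitted terms have mean $O(t^2)$.

Insert these in (2) and use $\gamma\alpha^p=\lambda\alpha/p$. The terms in $\mathbb Eq$ cancel, because $\mathbb E[d\mathbf 1_{d\ge2}]=\lambda\alpha$. What remains is
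$$
\Phi_\infty(y)=\frac{\psi-\omega e^{-2y}+O(e^{-4y})}{y}.\tag{5}
$$
For $p=3$ this is the expansion in [1].

We take $y_0$ so large that the error in the numerator is at most $\omega t/2$. At $\gamma_c$ we then have $\Phi_\infty(y_0+1)>\Phi_\infty(y_0)$. By (4), there are $\beta_1\ge y_0+1$ and $\delta>0$ such that
$$
\Phi_\beta(y_0+1)>\Phi_\beta(y_0)\qquad\text{for }\beta\ge\beta_1,\quad\gamma_c\le\gamma\le\gamma_c+\delta.\tag{6}
$$

## IV. Rigorous derivation of the free energy

The derivation has six parts: (A) the core and the frozen sites; (B) clustering at small positive energy; (C) a planted measure on clusters; (D) the structure of a planted cluster; (E) convergence of the surveys; (F) the free energy.

The constants are chosen in the order $r,\eta,\varepsilon,y_0,\beta_1,\delta$, and they depend only on $p$. Until the last step, $\beta$ is finite and fixed as $N\to\infty$.

### A. The core and the frozen sites

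Let $A$ be the incidence matrix of $G$ over $\mathbb F_2$. The *core* is what remains after repeatedly deleting sites of degree at most one, together with their checks. We use two published results.

* **Size of the core** ([18]; [19, Theorem 1.2]). Whp the core has $(\alpha-\lambda e^{-\lambda}+o(1))N$ sites and $(\lambda\alpha/p+o(1))N$ checks.
* **Rank** ([19, Theorem 1.1], with Poisson column degrees). For any $\gamma>0$ and $\rho\ge0$, append to $A$ a Poisson($\rho N$) number of uniform rows of weight one. The nullity divided by $N$ converges in probability to
$$
\max_{0\le s\le1}\ \Big[e^{-\rho-p\gamma s^{p-1}}+p\gamma s^{p-1}-(p-1)\gamma s^p-\gamma\Big].\tag{7}
$$

At $\rho=0$, the only possible maximizers in (7) are $0$ and $\alpha$, with values $1-\gamma$ and $1-\gamma+\psi/\log2$. The maximum is $1-\gamma$ for $\gamma\le\gamma_c$.

Given its sites, checks and degrees, the core is a uniform matching of site half-edges to check slots, since rematching does not affect the deletions.

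Let $V$ consist of the vectors of $\ker A$ that vanish on the core. Let $F$, the set of *frozen* sites, consist of the coordinates where all of $V$ vanishes. Adding checks enlarges $F$. The deleted rows are linearly independent on the deleted columns, so $\dim V/N\to1-\gamma+\psi/\log2$.

Locally, $G$ converges to the tree $T$ in which every site has Poisson($p\gamma$) child checks, each with $p-1$ children. Call a site *anchored* if it is the root of a downward subtree in which every site has a child check and every check keeps all its children. This has probability $\alpha$. A site has Poisson($\lambda$) child checks whose children are all anchored, and we call these checks anchored too.

A fixed number of parallel deletion rounds is a local operation that leaves a superset of the core. As the number of rounds grows, the limiting size of this superset decreases to the size quoted above. So local convergence also holds with the core marked. The root belongs to the core exactly when it has at least two anchored checks, and these are then its core checks.

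There are now two cases.

* If the root is not anchored, choose a non-anchored child in each of its checks, and continue downward. Choosing children for which anchoring fails at the smallest depth makes this terminate. The chosen sites support an element of $V$.
* If the root is anchored, follow anchored checks downward, and stop at every site that has at least two of them. This is a branching process of mean $\kappa<1$. It passes through deleted checks and ends at core sites.

Thus a uniform site $i$ whp either lies in the support of a small element of $V$, or satisfies an identity
$$
\sigma_i=\prod_{j\in S_i}\sigma_j\prod_{a\in L_i}\sigma_a\qquad\text{for all }\sigma,\tag{8}
$$
where $S_i$ is a set of core sites and $L_i$ is a set of deleted checks. The sizes of these supports and sets, and their distances from $i$, are tight uniformly in $\gamma$. In particular, membership in $F$ agrees whp with anchoring, and $|F|/N\to\alpha$.

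### B. Clustering at small positive energy

For $v\in\mathbb F_2^N$, let $|v|$ be its Hamming weight, and put $s(v)=|F|^{-1}\sum_{i\in F}(-1)^{v_i}$.

**Lemma 2.** *For every $\eta>0$ there is $\varepsilon>0$ such that, for $\gamma_c\le\gamma\le\gamma_c+\varepsilon$, whp every $v$ with $|Av|\le\varepsilon N$ satisfies $|s(v)|\le\eta$, or $s(v)\ge1-\eta$, or, if $p$ is even, $s(v)\le-1+\eta$.*

*Proof.* We first recall a form of Samorodnitsky's inequality [17]. Let $\mathcal V\subset\mathbb F_2^N$ be a subspace, and let $\vartheta=2^\pi-1$ with $\pi\in[0,1]$. Retain each coordinate independently with probability $\pi$, and let $\mathcal V_\pi$ consist of the vectors of $\mathcal V$ supported on the retained coordinates. Then every coset satisfies
$$
\sum_{v\in v_0+\mathcal V}\vartheta^{|v|}\le\sum_{v\in\mathcal V}\vartheta^{|v|}\le2^{\mathbb E\dim\mathcal V_\pi}.\tag{9}
$$

To see this, note that $\prod_i\vartheta_i^{v_i}$ has nonnegative Fourier coefficients whenever all $\vartheta_i\in[0,1]$. This gives the first inequality. It also shows that the sum over $\mathcal V$, as a function of one $\vartheta_i$, is proportional to $1+\vartheta_ix$ with $x\in[0,1]$. By concavity, $1+\vartheta x\le(1+x)^\pi$. Replacing the weights one at a time by Bernoulli($\pi$) variables gives the second inequality.

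Now obtain $G$ by adding checks to a hypergraph $G'$ of density $\gamma_c-\Delta$. Primes refer to $G'$, and in this proof $\alpha=\alpha(\gamma_c)$. Take $\rho=\Delta\alpha^{p-1}$ and $\pi=e^{-\rho}$, so that $\log_2\vartheta=-2\rho+O(\rho^2)$. Below, exponents are divided by $N$ and taken to base 2. We omit errors that are $o(\Delta)$, or that tend to zero with $\varepsilon$ at fixed $\Delta$.

Expand (7) at its two maximizers for $(\gamma_c,0)$. At $(\gamma_c-\Delta,\rho)$, both give $1-\gamma_c+\Delta-\rho$. By (9), this bounds the exponent of $\sum\vartheta^{|v|}$ over all $v$ with $|A'v|\le\varepsilon N$.

The subspace $V'$ has exponent $1-\gamma_c+\Delta-\rho\alpha$. On a coset of $V'$, the function $s'$ has a constant value $s$, and the mean weight is $(N-s|F'|)/2$. By Jensen's inequality, the contribution of this coset to the sum has exponent at least
$$
1-\gamma_c+\Delta-\rho\alpha-\rho(1-s\alpha).
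$$
So the number of cosets with $|A'v|\le\varepsilon N$ and value $s$ has exponent at most $\rho\alpha(1-s)$. This exponent is also at most $\rho\alpha$, because $\ker A'$ has exponent $1-\gamma_c+\Delta$.

Up to the same errors, at least $\rho\alpha N$ new checks lie inside $F'$. A given coset satisfies each of them independently with probability $(1+s^p)/2$. Given $G'$, consider the expected number of these cosets that violate at most $\varepsilon N$ of them. Its exponent is at most
$$
\rho\alpha\,[\log_2(1+s^p)-s]\quad\text{if }s\ge0,\qquad\quad \rho\alpha\log_2\big(1-(\eta/2)^p\big)\quad\text{if }p\text{ is odd and }s\le-\eta/2 .
$$

We have $1+s^3<2^s$ on $(0,1)$. For $s\le0.8$ this follows by comparing with the tangent of $2^s$ at 0, and for $s\geq0.8$ with its tangent at 1. So the first exponent is at most a negative constant times $\Delta$ for $\eta/2\le s\le1-\eta/2$, and so is the second. For even $p$, negative $s$ is handled by adding the all-ones vector.

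Choose $\Delta$ small, and then $\varepsilon\le\Delta$ small. A union bound over the at most $N+1$ values of $s$ proves the claim for $s'$, with $\eta/2$ in place of $\eta$. Finally, $F'\subset F$ and $|F\setminus F'|=O(\Delta)N$, so the claim transfers to $s$. ∎

Take $\eta,\varepsilon\le0.01$ and $\delta\le\varepsilon$. Call a configuration *low* if it violates at most $\varepsilon N/2$ checks. By Lemma 2, two low configurations are at distance at most $0.13N$ or at least $0.43N$. In the first case they differ on at most $\eta N/2$ frozen sites. The first case is therefore an equivalence relation, and we call its classes *clusters*. This holds simultaneously for all $J$.

### C. A planted measure on the clusters

Let $\Psi(\sigma)=\prod_a(1+\tau J_a\sigma_a)$ and $Z=\sum_\sigma\Psi(\sigma)$, so that
$$
f_N(\beta)=-\frac{\log Z}{\beta N}-\frac{M}{\beta N}\log\frac{1+\theta}2 .\tag{10}
$$
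With the kernel $K(\sigma,\sigma')=\theta^{(\operatorname{dist}(\sigma,\sigma')-N/4)_+}$, define
$$
Z_\sigma=\sum_{\sigma'}\Psi(\sigma')K(\sigma,\sigma'),\qquad W=\sum_\sigma\Psi(\sigma)Z_\sigma^{m-1},\qquad \overline W=\mathbb E_JW .
$$
Since $Z_\sigma\le Z$ and $m\le1$, we have $Z^m\le W$. Hence
$$
\mathbb E\log Z\le m^{-1}\,\mathbb E\log\overline W .\tag{11}
$$

The *planted law*, with expectation $\mathbb E^*$, first draws $G$ as usual. It then draws $(J,\sigma)$ with probability proportional to $\Psi(\sigma)Z_\sigma^{m-1}$. The *state* is the measure $\mu(\sigma')=\Psi(\sigma')K(\sigma,\sigma')/Z_\sigma$, and $x_i$ denotes its magnetization at site $i$.

Let $z$ be the set of checks violated by $\sigma$. Given $G$, the planted $\sigma$ is uniform and independent of $z$. The probability of $z$ is proportional to
$$
t^{|z|}\Big(\sum_v\theta^{(|v|-N/4)_++|Av|-2|z\cap Av|}\Big)^{m-1}.
$$
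The second factor is nonincreasing in $z$. Given the rest of $z$, each check therefore belongs to $z$ with probability at most $t$. It follows that
$$
z\text{ is stochastically dominated by independent Bernoulli}(t)\text{ marks.}\tag{12}
$$

From now on $y\ge y_0$, with $y_0$ so large that $t\le\varepsilon/20$ and $t^{\varepsilon/8}\le1/4$. Note that $\theta\le t$. Call a cluster $\mathcal C$ *good* if some member violates at most $\varepsilon N/10$ checks. Let $\mu_{\mathcal C}$ be $\Psi$ restricted to $\mathcal C$ and normalized.

**Lemma 3.** *Up to $o(1)$ in total variation, the planted law picks $J$ and a good cluster $\mathcal C$ with probability proportional to $\Psi(\mathcal C)^m$, and then draws $\sigma$ from $\mu_{\mathcal C}$. Whp $\mu$ is within $o(1)$ of $\mu_{\mathcal C}$, and*
$$
\overline W=(1+o(1))\,\mathbb E_J\sum_{\mathcal C\text{ good}}\Psi(\mathcal C)^m .
$$

*Proof.* Let $\sigma\in\mathcal C$ violate at most $\varepsilon N/4$ checks. The kernel $K(\sigma,\cdot)$ equals 1 on $\mathcal C$. Every $\sigma'\notin\mathcal C$ is either not low or at distance at least $0.43N$. In both cases $\Psi(\sigma')K(\sigma,\sigma')\le\theta^{\varepsilon N/4}\Psi(\sigma)$. Summing over at most $2^N$ configurations gives $Z_\sigma=(1+o(1))\Psi(\mathcal C)$.

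So the two unnormalized laws agree, up to a factor $1+o(1)$, on the event that $\mathcal C$ is good and $|z|\le\varepsilon N/4$. This event holds whp under the planted law by (12). Under the other law it fails with probability at most $2^N\theta^{0.15\varepsilon N}=o(1)$. ∎

The same proof applies if the kernel ignores one site. That change therefore alters the planted law and the state by $o(1)$. It alters $\log\overline W$ by $o(1)$ whp, and always by at most $C_\beta$.

### D. Statistical description of a planted cluster

**Lemma 4.** *If $\eta$ and $t$ are small enough in terms of $r$, the following hold under the planted law.*

*(i) For fixed $k$ and independent uniform sites, $\mu(\sigma'_{i_1}\cdots\sigma'_{i_k})-x_{i_1}\cdots x_{i_k}\to0$ in probability. Also $N^{-1}\sum_{i\notin F}|x_i|\to0$ in probability.*

*(ii) Whp $|F|^{-1}\sum_{i\in F}b(x_i)\le r/6$.*

*Proof.* Let $\nu$ be proportional to $\Psi$ on the configurations that differ from $\sigma$ on at most $\eta N$ core sites. This set contains $\mathcal C$. It contains no other low configuration, because such a configuration differs from $\sigma$ on at least $0.43N$ frozen sites, and at most $0.26N$ frozen sites lie outside the core. So $\nu$ is whp within $o(1)$ of $\mu$, and we work with $\nu$.

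By the linear independence noted in part A, under $\nu$ the deleted checks are violated independently of each other and of the core spins. Each is violated with probability $\theta/(1+\theta)$.

*A Peierls bound.* Let $U$ be a set of at most $\eta N$ core sites, connected through core checks. Let $\partial U$ be the set of core checks that meet $U$ an odd number of times. Let $\nu_U$ be the $\nu$-probability that $U$ is a component of the set of core sites where $\sigma'\ne\sigma$. Flipping $U$ back gives $\nu_U\le\theta^{|\partial U|-2|z\cap\partial U|}$. Therefore
$$
\nu_U\le\nu_U^{m/2}\le X_U:=t^{|\partial U|/2-|z\cap\partial U|},\qquad \mathbb E^*[X_U\mid G]\le(2\sqrt t)^{|\partial U|},
$$
where the last bound follows from (12).

Whp every set of at most $\eta N$ sites has total degree at most $\zeta N$, where $\zeta\to0$ as $\eta\to0$. Condition on a typical core degree sequence with this property, and put $\xi=\max(2\sqrt t,C\sqrt\zeta)$. We claim that there is $c_0>1$ such that every core site $j$ satisfies
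$$
\mathbb E\sum_{U\ni j}c_0^{|U|}(2\sqrt t)^{|\partial U|}\le C\xi^2 .\tag{13}
$$

Let $n_e$ be the number of core half-edges. A specified matching of the half-edges of $U$ has probability at most $(n_e-\zeta N)^{-1}$ per edge. Encode it by a spanning tree, rooted at $j$, of $U$ and its adjacent checks, together with the remaining edges.

Each remaining edge has at most $p\zeta N$ possible slots, so it contributes at most $\xi^2$. A childless check of the tree either belongs to $\partial U$ or meets a remaining edge. We may therefore charge a factor $\xi$ to each childless check and to each remaining edge.

Let $\pi_d$ be the size-biased law of the core degrees. It is supported on $d\ge2$, and $(p-1)\pi_2\to\kappa$. Fix $c>c_0>1$ with $c^2\kappa<1$, and take $\eta$ so small that $c_0n_e/(n_e-\zeta N)\le c$. The total weight hanging from one site half-edge is then at most the least nonnegative solution $Y$ of
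$$
Y=\xi+c\big[\xi+(1+X)^{p-1}-1\big],\qquad X=c\sum_{d\ge2}\pi_dY^{d-1}.
$$
For $Y\le1$, the right side is at most $C\xi+(c^2\kappa+o(1))Y+CY^2$. Hence $Y\le C\xi$ for small $\xi$. The root has at least two half-edges, which proves (13).

*Proof of (i).* Suppose one of the sites lies in the support of a small element of $V$. Whp this support contains none of the other sites. Flipping it preserves $\nu$, so both the magnetization at that site and the joint moment vanish.

Otherwise apply (8). The sets belonging to different sites are far apart, and the deleted checks factor out. By induction on $k$, it suffices to show that the spin products over $S=S_{i_1}$ and $S'=\bigcup_{l>1}S_{i_l}$ have vanishing covariance. For two independent samples, this covariance is
$$
\tfrac12\,\mathbb E\big[(\sigma^1_S-\sigma^2_S)(\sigma^1_{S'}-\sigma^2_{S'})\big].
$$

Suppose that no component of the core sites where the samples disagree meets both $S$ and $S'$. Exchange the samples on the components that meet $S$. This involution preserves the product of the core weights and reverses the sign of the integrand. It respects the cutoff when both samples lie in $\mathcal C$. So, up to $o(1)$, the absolute covariance is at most twice the probability that a component joins $S$ to $S'$.

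By Lemma 3, we may take one of the samples to be $\sigma$. By (13), the expected fraction of sites in components of size at least $n$ is at most $Cc_0^{-n}+o(1)$. The set $S$ lies within a tight distance of a uniform site, while its distance to $S'$ diverges. So the probability of a joining component tends to zero.

*Proof of (ii).* We use $b(x)\le(1-|x|)^{m/2}$, the identity (8), and subadditivity of the power $m/2$. They give
$$
b(x_i)\le\sqrt2\Big(|L_i|\sqrt t+\sum_{j\in S_i}\bar X_j\Big)+o(1),\qquad \bar X_j=\min\Big(1,\sum_{U\ni j}X_U\Big).
$$

The variables $\bar X_j$ increase with $z$, so by (12) we may replace $z$ by independent marks. When truncated to $|U|\le n$, they are bounded local functions of the marked hypergraph, and their average concentrates. By (13), the truncation error has mean at most $Cc_0^{-n}+o(1)$. Letting $n\to\infty$ shows that whp $\sum_j\bar X_j\le C\xi^2N$.

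By tightness there is $R$, depending only on $p$ and $r$, with the following property. After discarding $r|F|/12$ sites $i$, we have $|L_i|\le R$, and each $j$ lies in at most $R$ of the sets $S_i$. The average in (ii) is thus at most $r/12+CR(\sqrt t+\xi^2)+o(1)$. This is below $r/6$ for small $\eta$ and $t$. ∎

These two lemmas give a rule for adding interactions. Multiply $\Psi$ by a factor $\chi$ that depends on finitely many uniform sites and is bounded away from $0$ and $\infty$. The planted weight is multiplied by $\chi(\sigma)\mu(\chi)^{m-1}$, and the state is tilted by $\chi$. By Lemma 3, we may average $\chi(\sigma)$ over $\mu$. By Lemma 4(i), the spins involved are asymptotically independent under $\mu$. Thus, up to $o(1)$,
$$
\text{the weight of }(J,\mu)\text{ is multiplied by }\chi(x)^m,\tag{14}
$$
where $\chi(x)$ is the multilinear extension of $\chi$ evaluated at the magnetizations. The tilt changes the magnetization of a further uniform site by $o(1)$.

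### E. Convergence of the surveys

If the root of $T$ is anchored, its anchored checks generate the tree of Section III A, and this defines $P^*(T)$. Otherwise put $P^*(T)=\delta_0$. A check with an input $\delta_0$ drops out of (1), so $P^*$ satisfies (1) on all of $T$. We assume from now on that $\sqrt\eta\le r/2$.

**Lemma 5.** *Let $\mathcal I$ be either $G$ or $(G,J)$. Suppose that two planted configurations $\sigma,\sigma'$, independent given $\mathcal I$, whp satisfy*
$$
\Big|\sum_{i\in F}\sigma_i\sigma_i'\Big|\le\eta|F|.\tag{15}
$$
*Then, for $k$ independent uniform sites, the law of $(x_{i_1},\dots,x_{i_k})$ given $\mathcal I$ and the sites converges in distribution to $P^*(T_1)\otimes\dots\otimes P^*(T_k)$, where the trees are independent.*

*Proof.* *Pinning.* Choose $n$ uniformly in $\{0,\dots,n_0-1\}$. At independent uniform sites $j_l$, let $Y_l$ be $x_{j_l}$ plus an independent standard Gaussian variable. Let $\mathcal G$ consist of $\mathcal I$, $n$ and $(j_l,Y_l)_{l\le n}$. Let $P_i$ be the law of $x_i$ given $\mathcal G$. Limits in this proof are taken as $N\to\infty$ and then $n_0\to\infty$.

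Let $I_n\in[0,\frac12]$ be the mutual information between $Y_{n+1}$ and $(J,\sigma)$, given $\mathcal I$, the sites, and $Y_1,\dots,Y_n$. Under the same conditioning, the information between $Y_{n+k+1}$ and $(Y_{n+1},\dots,Y_{n+k})$ equals $I_n-I_{n+k}$. Its average over $n$ is at most $k/(2n_0)$.

So further observations are asymptotically independent given $\mathcal G$ and their sites. Gaussian convolution is continuous and injective on the compact set of laws on $[-1,1]^k$. Hence the conditional law of $(x_{i_1},\dots,x_{i_k})$ is asymptotically $\bigotimes_lP_{i_l}$ in the weak topology.

*An a priori bound.* For fixed $n_0$, the likelihood ratio of the observations under any two states is bounded by a tight random variable. So (15) also holds whp for samples that are independent given $\mathcal G$.

By Lemma 3, $\mathbb E^*[\sigma_i\mid\mathcal G]$ and the mean $P_i(x)$ differ by $o(1)$ on average. Therefore whp $|F|^{-1}\sum_{i\in F}P_i(x)^2\le\eta+o(1)$. Moving each $x$ to its sign shows that
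$$
\|P\|\le P(b)+|P(\operatorname{sgn})|\le3P(b)+|P(x)|.
$$
Together with Lemma 4(ii), this gives whp
$$
|F|^{-1}\sum_{i\in F}\|P_i\|\le r+o(1).
$$

Consider the empirical law of the pairs $((G,i),P_i)$, and let $\mathcal E$ be any subsequential limit in distribution. Almost surely, $\mathcal E$ has the following properties.

* Its first marginal is the law of $T$.
* It has $P=\delta_0$ when the root is not anchored.
* Given that the root is anchored, the mean of $\|P\|$ is at most $r$.

Let $D^*$ be the supremum, over all such limits, of the expectation of $D(P,P^*(T))$ given that the root is anchored. We show that $D^*=0$. Anchoring and $P^*(T)$ can be approximated in probability by functions of bounded neighbourhoods, which justifies the passages to the limit below.

*Adding a site.* In the system with $N+1$ sites, remove one site and its checks. The remainder is within $o(1)$, in total variation, of the hypergraph on $N$ sites. Asymptotically, the removed site has Poisson($p\gamma$) checks attached to independent uniform sites.

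By the remark after Lemma 3, we may let the kernel ignore the new site. Apply (14), with $\chi$ the product of the new factors summed over the new spin. Up to a constant, $\chi(x)^m$ is the weight $w$ in (1). The new magnetization is $\bigoplus_au_a+o(1)$, and the law of the observations given the state changes by $o(1)$.

Condition on $\mathcal G$ and on the new checks, including their signs. By pinning, the law of the new magnetization is asymptotically $\hat\Lambda$, with inputs $P_i$ at the attachment sites. Given the enlarged hypergraph, the conditioning data have asymptotic density $\Lambda(1)/\overline\Lambda$ with respect to the old planted law with uniform new signs. Here $\overline\Lambda$ is the mean of $\Lambda(1)$ given that hypergraph.

Only the $d$ anchored checks contribute in the limit. So $\overline\Lambda=1$ if $d\le1$, and $\overline\Lambda\ge2^{-d}$ in general. Given $\mathcal E$, the input pairs $(P,P^*)$ of these checks are i.i.d. and satisfy the assumptions of (3). If $\mathcal I=G$, forgetting the new signs can only reduce the expected distance to $P^*$, by convexity.

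Take any limit for the system with $N+1$ sites, and pass to a subsequence along which the system with $N$ sites also converges. By exchangeability, the new site has the law of a uniform site. By (3), its expected distance is at most $\kappa_1D^*$. Taking the supremum gives $D^*\le\kappa_1D^*$, so $D^*=0$.

Thus $P_i$ is asymptotically a function of the neighbourhood of $i$ alone. Averaging out the observations therefore preserves the product form. ∎

### F. Calculation of the free energy

Let $m_0=y_0/\beta\le1$ and $\phi_N(m)=N^{-1}\mathbb E\log\overline W$.

**The limit of $\phi_N$.** For $\mathcal I=G$, condition (15) holds because the planted $\sigma$ is uniform. Take as a common base the hypergraph obtained by removing one site from the system with $N+1$ sites. The system with $N$ sites is obtained from this base by adding Poisson($(p-1)\gamma+o(1)$) checks.

Compute both changes of $\log\overline W$ from (14) and Lemma 5. Restoring the site contributes $m\log2+\mathbb E\log\Lambda(1)$ in the limit. An added check contributes $\mathbb E\log B$ if all its sites are anchored, which has probability $\alpha^p$, and zero otherwise.

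Each change is at most $C_\beta$ times one plus the number of added checks, so the expectations converge. Subtracting the two changes and summing over $N$ gives
$$
\phi_N(m)\to\phi(m)\qquad(m_0\le m\le1).
$$
The same bound on one added check gives $\operatorname{Var}(\log\overline W)=O(N)$. By (11),
$$
\limsup_N N^{-1}\mathbb E\log Z\le\min_{m_0\le m\le1}\phi(m)/m.\tag{16}
$$

The function $\phi_N$ is convex, with derivative $N^{-1}\mathbb E^*\log Z_\sigma$. Since $\phi$ is differentiable, this derivative converges to $\phi'(m)$ for $m_0<m<1$.

**Planting at positive complexity.** Suppose that $m_0<m<1$ and that the complexity $\Sigma(m)=\phi(m)-m\phi'(m)$ is positive. We verify (15) for $\mathcal I=(G,J)$.

For $m'>m$, we have $\mathbb E^*[Z_\sigma^{m'-m}\mid G]=\overline W(m')/\overline W(m)$. Markov's inequality, followed by $m'\downarrow m$, gives whp $\log Z_\sigma\le N(\phi'(m)+o(1))$. The planted $J$ has density $W/\overline W$, so whp $\log W\ge N(\phi(m)-o(1))$. Hence whp
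$$
\Psi(\mathcal C)^m/W\le e^{-N(\Sigma(m)-o(1))}.
$$

A second sample given $(G,J)$ whp violates at most $\varepsilon N/4$ checks. By the proof of Lemma 3 and the last bound, it whp lies outside $\mathcal C$. For even $p$ it also whp lies outside $-\mathcal C$, which has the same weight. Lemma 2 now gives (15).

Let $\mathcal K$ be the expected relative entropy of the planted law of $J$ given $G$, with respect to uniform signs. Write $\mathsf H$ for Shannon entropy at fixed $G$. The chain rule gives
$$
\mathcal K\le\mathbb E\sum_a\big[\log2-\mathsf H(J_a\mid (J_{a'})_{a'\ne a})\big].
$$
Since the checks form a Poisson process, the right side is $\gamma N$ times the corresponding expectation for one added uniform check.

Given the old signs, the two values of the new sign have weights
$$
\mathbb E^*\big[(1\pm\tau x_{i_1}\cdots x_{i_p})^m\,\big|\,G,J,i_1,\dots,i_p\big]+o(1),
$$
by (14). These weights are bounded away from zero. By Lemma 5 and the symmetry of $P^*$, they are asymptotically equal. The added check changes the law of the old signs only by a bounded density. Therefore $\mathcal K=o(N)$.

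One sign changes $\log Z$ by at most $2\beta$. The bounded-differences estimate for exponential moments and the entropy inequality then give
$$
\mathbb E^*\log Z-\mathbb E\log Z\le\beta\sqrt{2\gamma N\mathcal K}.\tag{17}
$$
Moreover $Z/W=\mathbb E^*[Z_\sigma^{1-m}\mid G,J]$ and $\mathbb E^*\log W=\mathbb E\log\overline W+\mathcal K$. Jensen's inequality and (17) yield
$$
\liminf_N N^{-1}\mathbb E\log Z\ge\phi(m)+(1-m)\phi'(m).\tag{18}
$$

**Low temperature.** Let $\beta_1\le\beta<\infty$, and let $m_*$ be the smallest minimizer in (16). By (6), $m_*>m_0$. The complexity is nonincreasing in $m$, by convexity, and $(\phi/m)'=-\Sigma/m^2$. Hence $\Sigma>0$ on $(m_0,m_*)$.

Let $m\uparrow m_*$ in (18). If $m_*<1$, then $\phi'(m_*)=\phi(m_*)/m_*$, and the bound tends to $\phi(m_*)/m_*$. If $m_*=1$, the same holds because $\phi'$ is bounded. This matches (16), and (10) gives part (a) for these $\beta$.

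**High temperature.** Suppose $\tau\gamma\le\gamma_c$ and take $m=1$. Then $W=Z$ and $\overline W=2^N$. The planted $J_a$ copies $\sigma_a$ with probability $\tau$, and is otherwise a fresh uniform sign.

Given the set of copying checks, the relative entropy of $J$ is $\log2$ times their number minus their rank. By (7), this has mean $o(N)$. Convexity of relative entropy gives $\mathcal K=o(N)$.

Inequalities (11) and (17) need no restriction on $y$, and $\mathbb E^*\log Z\ge N\log2$. Therefore
$$
f(\beta)=f_{\rm para}(\beta)\qquad\text{whenever }\gamma\tanh\beta\le\gamma_c.\tag{19}
$$
Decrease $\delta$ so that this covers all $\beta\le\beta_1$. For $y_0\le\beta\le\beta_1$, (16) gives $\Phi_\beta(y)\le f(\beta)$, while $\Phi_\beta(\beta)=f_{\rm para}(\beta)$. So the formula in (a) holds there too.

**Zero temperature.** We have $|f_N(\beta)-f_N(\infty)|\le\beta^{-1}\log2$. By (4), the supremum of $\Phi_\beta$ converges to that of $\Phi_\infty$ as $\beta\to\infty$. This completes part (a).

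For $\psi>0$, (5) shows that the supremum $E_0$ is positive and attained. Equivalently,
$$
\psi=\min_{0<t\le e^{-2y_0}}\Big[\frac{E_0}2\log\frac1t+\omega t+O(t^2)\Big].
$$
As $\gamma\downarrow\gamma_c$, we have $E_0\le\psi/y_0\to0$. The error term is at most $\omega t/2$, so comparison with $t=E_0/(2\omega)$ shows that the minimizer has $t=O(E_0)$. Minimizing the two explicit terms gives (b).

Finally, (19) gives $e^{-2\beta_s}\le(\gamma-\gamma_c)/(\gamma+\gamma_c)$. Every difference quotient of $\beta f(\beta)$ is at least $E_0$, because the mean energy is at least the minimum energy. For $\beta<\beta_s$, the derivative of $\beta f(\beta)$ is $2\gamma\theta/(1+\theta)$. So $e^{-2\beta_s}\ge E_0/(2\gamma)$. Together with (b), these two bounds prove (c). ∎

## V. Conclusion and discussion

For every $p\ge3$, the cavity solution with at most one step of symmetry breaking is exact at all temperatures on an interval above the XORSAT threshold. In particular, the least number of violated equations there is whp $(E_0/2+o(1))N$, with $E_0$ given by the equations of [1].

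Two features of the model drive the proof. Sites of degree two do not percolate in the core, since $\kappa<1$. This keeps excitations finite and makes the survey recursion contract. In addition, a check has at least two inputs, so a small sign bias is suppressed as it passes through the check.

The argument needs a small density of violated checks, and we have not estimated $\delta$. Some restriction on the density is expected, because the one-step solution is predicted to become unstable at large density [20]. Our method does not reach that instability.

## Appendix: proof of Lemma 1

Lipschitz constants refer to the coordinate $\ell$, for which $\ell'(x)=mb(x)/(1-x^2)$. We begin with three estimates.

**(A1)** *For $|c|\le1$, the map $x\mapsto cx$ is 1-Lipschitz.*

Indeed, $x\ell'(x)$ increases on $(0,1)$, because its logarithmic derivative is $(1+x^2-mx)/(x(1-x^2))>0$. Since $b(\tau)=\sqrt t$, moving each input to its sign gives
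$$
b(u_a)\le\sqrt t+\sum_jb(x_{aj}).\tag{20}
$$

**(A2)** *Let $\Omega=(1+uv)^m$. Then $\Omega\,b(u\oplus v)\le4b(u)b(v)$. If $g$ is 1-Lipschitz, then*
$$
u\mapsto\Omega\,[g(u\oplus v)-g(\operatorname{sgn}v)]
$$
*is $20b(v)$-Lipschitz.*

By symmetry, take $u=\tanh a$ and $v=\tanh c$ with $c\ge0$. The first claim follows from $1+uv=\cosh(a+c)/(\cosh a\cosh c)$ and $b(\tanh a)=e^{-m|a|}$.

For the second claim, differentiate in $a$ and compare with $d\ell(u)/da=mb(u)$. The term from differentiating $g$ is at most $m\Omega\, b(u\oplus v)$. The other term is
$$
m\Omega\,[\tanh(a+c)-\tanh a]\,[g(u\oplus v)-g(1)].
$$
If $a+c\ge0$, the two brackets are bounded by $2$ and $b(u\oplus v)$. If $a+c<0$, they are bounded by $1-|u\oplus v|\le2b(u\oplus v)$ and $2$. The total is at most $20mb(u)b(v)$.

**(A3)** *If $|a_k|\le k^{m/2}$ for all $k\geq1$, then $\sum_{k\ge1}\binom mka_kx^k$ is 3-Lipschitz.*

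The inequalities $1-m/j\le(1-m/(2j))^2$ and $\prod_{j<k}(1-m/(2j))\le k^{-m/2}$ give
$$
k^{m/2}\Big|\binom mk\Big|\le2\Big|\binom{m/2}k\Big|.
$$
So the derivative of the series is at most $m(1-|x|)^{m/2-1}\le3\ell'(x)$ in absolute value.

Now single out the first check. Let $v=u_2\oplus\dots\oplus u_d$, and let $w'$ be the weight formed from these $d-1$ checks. Then $w=w'(1+u_1v)^m$. Iterating (A2) gives
$$
w\,b(x)\le4^d\prod_ab(u_a).\tag{21}
$$
For symmetric inputs, $\Lambda(1)\ge2^{-d}$. So (20) and (21) prove part (i).

By (A1)–(A3), the functions $w$ and $wg(x)$ are $C^d$-Lipschitz in each input, whenever $g$ is 1-Lipschitz and $|g|\le1$. By (A3), the integrand of $B$ is 3-Lipschitz in each input. We call these the crude bounds.

For part (ii), the case $d=1$ is (A1). Let $d\ge2$. It suffices to test against 1-Lipschitz functions with $g(1)+g(-1)=0$, and these satisfy $|g|\le1$. We have
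$$
\Lambda(1)\big(\hat\Lambda(g)-\hat\Lambda'(g)\big)=(\Lambda-\Lambda')(g)-\hat\Lambda'(g)\,(\Lambda-\Lambda')(1).
$$
Replace the inputs one at a time. By the crude bounds, replacing input $e$ changes $\Lambda(1)$ by at most $C^dD(P_e,P'_e)$. By part (i), applied with a check that does not contain $e$, we have $|\hat\Lambda'(g)|\le\|\hat\Lambda'\|\le C^d\varrho_e$. This controls the second term.

For the first term, say $e=(1,1)$. Write $u_1=cs$, where $s=x_{11}$ and $c=\tau J_1x_{12}\cdots x_{1,p-1}$. Let $\mathbb E$ integrate all other inputs. We must show that $s\mapsto\mathbb E[wg(x)]$ is $C^d\varrho_e$-Lipschitz.

By (20) and (21), $\mathbb E[w'b(v)]\le C^d\varrho_e$. So (A2) lets us replace $g(x)$ by $g(1)\operatorname{sgn}v$, at the permitted cost. What remains is
$$
g(1)\sum_{k\ge0}\binom mk\,s^k\;\mathbb E[c^k]\;\mathbb E[w'v^k\operatorname{sgn}v].
$$
The term $k=0$ is constant. For $k\ge1$, the bound $1-|x|^k\le(k(1-|x|))^{m/2}$ gives
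$$
\big|\,|x|^k\operatorname{sgn}x-\ell(x)\big|\le3k^{m/2}b(x).\tag{22}
$$

For odd $k$, we use the input $x_{12}$, which exists because $p\ge3$. Both $|\mathbb E\ell(x_{12})|$ and $\mathbb Eb(x_{12})$ are at most $\varrho_e$. So (22) gives
$$
|\mathbb Ec^k|\le|\mathbb Ex_{12}^k|\le4k^{m/2}\varrho_e.
$$

For even $k$, note that $\mathbb E[w'\ell(v)]$ vanishes when all its inputs are $P_\circ$. By the crude bounds, its absolute value is at most $C^d\varrho_e$. So (22) gives
$$
|\mathbb E[w'v^k\operatorname{sgn}v]|\le C^dk^{m/2}\varrho_e.
$$

In both cases the product of the two expectations is at most $C^dk^{m/2}\varrho_e$ in absolute value, and (A3) completes the proof. ∎
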